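\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\gap}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\argmin}{argmin}

\title{Split SG-PALM: a Dimension-Free Linear Rate\\ for the Sylvester Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the linear convergence of SG-PALM, the algorithm of Wang and Hero for fitting a Sylvester graphical model to tensor data. Its known rate depends on a Kurdyka--\L ojasiewicz constant for which no bound was available. For tensors of bounded aspect ratio whose signal is bounded relative to a Gaussian noise component, we prove that this constant is dimension-free after normalization. The result holds for a single observation, where the quadratic part of the objective can be singular, and it assumes no sparsity or incoherence. When the diagonal is updated as a separate block, the algorithm converges to the exact minimizer at a linear rate independent of the dimensions, the sample size and the number of modes. The penalty level we require is optimal in order. The proof rests on a new random matrix inequality: a symmetric matrix with a small constant fraction of nonzero entries nearly commutes with the dilation of a Gaussian matrix only if it is nearly scalar.
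\end{abstract}

\section{Introduction}

Image sequences, multichannel recordings and other multiway arrays often come with few replicates, sometimes only one. The usual way to learn their dependency structure is to attach a small matrix to each mode. The precision matrix is then a Kronecker product of these factors \citep{zhou}, a Kronecker sum \citep{greenewald}, or, in the Sylvester model of \citet{syglasso}, the square of a Kronecker sum. The Sylvester model is fitted by a penalized pseudolikelihood, which reduces to CONCORD \citep{khare} when there is one mode. \citet{wanghero} minimize it with SG-PALM, a proximal alternating linearized method \citep{bolte}. According to their Theorem 4.2, a sweep through the $K$ modes multiplies the optimality gap by at most
\begin{equation}\label{eq:old}
\Big(1+\frac{\alpha^2L_{\min}}{4Kc^2(\sum_jL_j)^2+4c^2L_{\max}}\Big)^{-1}.
\end{equation}
Here the $L_j$ are block Lipschitz constants, $c$ is the backtracking constant, and $\alpha$ is a Kurdyka--\L ojasiewicz (KL) constant. No lower bound on $\alpha$ is given, so \eqref{eq:old} does not say how the number of sweeps grows with the problem. Curvature of the quadratic term cannot supply such a bound in general: for one $n\times n$ data matrix, that term has a kernel of dimension at least $n-1$.

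Related results do not determine $\alpha$ either. For vector-variate pseudolikelihoods, linear rates are known with an added ridge penalty \citep{ali} and for the modified objective ACCORD \citep{lee}. \citet{chaudhry} express rates through Hoffman constants restricted to the trajectory, which improve once the active set has been identified. Restricted strong convexity gives dimension-free rates down to statistical precision \citep{agarwal}, or to the exact solution along a homotopy path \citep{xiao}. Both require a sparse or nearly sparse point at which the gradient is small, and the Sylvester model does not provide one (Section~\ref{sec:gauss}). For the Lasso with independent Gaussian rows, growth around the minimizer was established by \citet{bayati}, \citet{miolane} and \citet{celentano}. The design here is much less random, since for a single matrix about $n^4$ design entries are built from $n^2$ variables. The closest result for this design is due to \citet{franks}; see also \citet[Lemma 1]{hecheng}. It shows that the quadratic term is well conditioned for white Gaussian data when the number of observed scalars is at least $CK^2\max_kd_k^2$, where $d_k$ is the length of mode $k$. This excludes the singular case.

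This paper makes three contributions.
\begin{enumerate}
\item A lower bound on the quadratic term over symmetric factors whose number of nonzero entries is a constant fraction of the number of observed scalars. It holds in the singular case and loses no logarithm (Theorem~\ref{thm:re}).
\item A global, dimension-free growth inequality for the objective, which quantifies $\alpha$ and hence the rate of SG-PALM (Theorems~\ref{thm:growth} and~\ref{thm:rate}(i)).
\item A variant of SG-PALM for the same objective whose number of sweeps is free of all dimensions and of $K$ (Theorem~\ref{thm:rate}(ii)). Two examples show that the penalty level cannot be lowered in order and that the original algorithm does not satisfy the same contraction bound.
\end{enumerate}

\section{Background and Notation}

\subsection{Notations}
We observe $N\ge1$ tensors of size $d_1\times\dots\times d_K$, with all $d_k\ge2$. Put $d=\prod_kd_k$ and $D=Nd$, and stack the observations into $x\in\R^D$. A \emph{run} is a nonempty set $J$ of consecutive modes, and $d_J=\prod_{k\in J}d_k$. The unfolding of $x$ with rows indexed by the modes in $J$ is the $d_J\times(D/d_J)$ matrix $x_{(J)}$. A $d_J\times d_J$ matrix $B$ \emph{acts on $J$} by $(Bx)_{(J)}=Bx_{(J)}$. With this convention the Kronecker sum of $\Psi_1,\dots,\Psi_K$ is simply $\sum_k\Psi_k$.

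We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_q$ for vector $\ell_q$ norms, $\Sym_n$ for the symmetric $n\times n$ matrices, and $[A,B]=AB-BA$. For $n\times n$ matrices, with $s_i$ denoting singular values, let
\[
|B|_q=\Big(\frac1n\sum_is_i(B)^q\Big)^{1/q},\qquad (A,B)=\frac1n\tr(A^TB).
\]
These are unchanged by tensoring with an identity, they satisfy H\"older's inequality, and $|B|_1\le|B|_2$. Distances between matrices are measured in $|\cdot|_2$. From now on $c,C$ are positive absolute constants that may change from line to line.

\subsection{The Sylvester Objective}
Let $\V$ be the space of Kronecker sums $A=\sum_k\Psi_k$ with $\Psi_k\in\Sym_{d_k}$. The off-diagonal entries of the factors are determined by $A$, while multiples of the identity can be moved between factors. Choosing all factors but one to be traceless makes them mutually orthogonal. We call this an \emph{orthogonal factorization}.

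Divided by $D$, the objective of \citet{wanghero} is $F=f+\pen$, where
\begin{equation}\label{eq:obj}
f(A)=-\frac1d\sum_{i=1}^d\log A_{ii}+\frac{\|Ax\|^2}{2D},\qquad
\pen(A)=\frac1D\sum_{k=1}^K\lambda_k\|\Psi_k\|_{1,\rm off}.
\end{equation}
Here $\lambda_k\ge0$, and $\|\cdot\|_{1,\rm off}$ sums the absolute off-diagonal entries. We work on the domain where all $A_{ii}>0$, on which $F$ is convex, and set $F=\infty$ elsewhere. The optimality gap is $\gap(A)=F(A)-\inf F$. The largest curvature of the quadratic term is
\[
L=\max\{\|\Delta x\|^2/D:\ \Delta\in\V,\ |\Delta|_2=1\}.
\]

\subsection{The Data Model}
As in smoothed analysis \citep{spielman}, the data are a fixed signal plus noise. One parameter $M\ge2$ bounds both the signal-to-noise ratio and the aspect ratio.

\medskip\noindent\textbf{(A1 - Signal plus noise)} We have $x=y+\sigma g$, where $\sigma>0$, $g$ is standard Gaussian in $\R^D$, and $y$ is deterministic with $\|y_{(J)}\|^2\le M\sigma^2(d_J+D/d_J)$ for every run $J$.

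\medskip\noindent\textbf{(A2 - Aspect ratio)} For every $k$, $d_k^2\le MD$.

\medskip\noindent A single square matrix satisfies (A2). Section~\ref{sec:gauss} shows that (A1) covers Gaussian data with a well-conditioned covariance.

\section{The Split SG-PALM Algorithm}

We first recall SG-PALM. Sweep $t$ takes $A^t$ to $A^{t+1}$ by visiting $k=1,\dots,K$ and adding to the current point $A$ the matrix
\begin{equation}\label{eq:palm}
\delta_k=\argmin_{\delta\in\Sym_{d_k}}\Big\{f'(A)[\delta]+\frac{\ell_{t,k}}2|\delta|_2^2+\pen(A+\delta)\Big\},
\end{equation}
acting on mode $k$. This is the soft-thresholded gradient step of \citet{wanghero} with step size $\eta_k^t=d_k/(D\ell_{t,k})$.

Linearizing the logarithm has a cost, because one small diagonal entry forces a short step for a whole factor. We therefore use the orthogonal decomposition $\V=\V_0+\V_1+\dots+\V_K$. Here $\V_0$ consists of the diagonal Kronecker sums, and $\V_k$ consists of the symmetric mode-$k$ matrices with zero diagonal. Put $\varphi_0(A)=-d^{-1}\sum_i\log A_{ii}$ and $\varphi_k(A)=\lambda_k\|\Psi_k\|_{1,\rm off}/D$. Each $\varphi_k$ depends only on the component of $A$ in $\V_k$. Algorithm~\ref{alg} is PALM for these $K+1$ blocks. Keeping the logarithm in the proximal step follows ACCORD \citep{lee}.

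\begin{algorithm}[h]
\caption{Split SG-PALM}\label{alg}
\begin{algorithmic}
\REQUIRE Data $x$, penalties $\lambda_k$, and a starting point $A=A^0\in\V$ with positive diagonal.
\FOR{$t=0,1,2,\dots$}
\FOR{$k=0,1,\dots,K$}
\STATE $\delta_k\leftarrow\argmin_{\delta\in\V_k}\big\{D^{-1}\langle Ax,\delta x\rangle+\frac L2|\delta|_2^2+\varphi_k(A+\delta)\big\}$; \quad $A\leftarrow A+\delta_k$.
\ENDFOR
\STATE $A^{t+1}\leftarrow A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Choice of Step Size}
Algorithm~\ref{alg} needs only $L$, which is the top eigenvalue of a quadratic form determined by the data. It does not use $M$ or $\sigma$. SG-PALM instead backtracks until
\begin{equation}\label{eq:ls}
f(A+\delta_k)-f(A)-f'(A)[\delta_k]\le\tfrac12\ell_{t,k}|\delta_k|_2^2 .
\end{equation}
Our bound for SG-PALM holds for any steps that pass this test, including those started from Barzilai--Borwein values. It involves $\ell_t=\max_k\ell_{t,k}$ and the curvature $L^{(t)}$, defined as the maximum of $f''(A)[\Delta,\Delta]$ over unit $\Delta\in\V$ and the $K+1$ points $A$ of sweep $t$. These play the part of the Lipschitz constants in \eqref{eq:old}. If the diagonal entries at those points are at least $w$, then $L^{(t)}\le L+w^{-2}$.

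\subsection{Computational Complexity}
Blocks $1,\dots,K$ of Algorithm~\ref{alg} are soft-thresholding steps. If $Ax$ is maintained, they cost $O(D\sum_kd_k)$ operations per sweep. Block $0$ is a smooth, strongly convex problem in at most $\sum_kd_k$ unknowns. Once its linear term is formed it does not touch the data, and one evaluation of its value and gradient costs $O(Kd)$. It has no closed form in general. We count sweeps and assume that this subproblem is solved exactly.

\section{Convergence Analysis}

We state the random matrix bound first, then the growth of the objective, and then the rates. All proofs are in the Appendix. Below, $a$ and $b$ are absolute constants.

\begin{theorem}\label{thm:re}
Under (A1--A2) there is an event $\mathcal G$ of probability at least $1-2\exp(-M^{-a}\sqrt D)$ on which $L\le42M^2\sigma^2$ and
\begin{equation}\label{eq:re}
\|\Delta x\|^2\ge M^{-a}\sigma^2D\,|\Delta|_2^2
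\end{equation}
for every $\Delta\in\V$ whose factors each have at most $M^{-a}D$ nonzero off-diagonal entries. If $\max_kd_k^2\le cM^{-8}D$, then on $\mathcal G$ we have $\|\Delta x\|^2\ge\frac12\sigma^2D|\Delta|_2^2$ for all $\Delta\in\V$.
\end{theorem}

For one $n\times n$ matrix $X$, inequality \eqref{eq:re} allows of order $n^2$ nonzero entries in arbitrary positions. Symmetry of the factors is essential. The nonsymmetric pair $\Delta_1=Xe_1e_1^T$, $\Delta_2=-e_1e_1^TX$ has only $2n$ nonzero entries and satisfies $\Delta_1X+X\Delta_2=0$. The last statement of the theorem extends the bound of \citet{franks} and \citet{hecheng}, for symmetric factors, to a nonzero signal and removes the factor $K^2$ from its threshold.

To pass from the quadratic term to $F$, the long modes need a penalty.

\medskip\noindent\textbf{(A3 - Penalty level)} We have $\lambda_k\ge M^b\sigma\sqrt{D/d_k}$ for every $k$ with $d_k^2>M^{-b}D$.

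\medskip\noindent For white data, $\sigma\sqrt{D/d_k}$ is the standard deviation of an off-diagonal entry of the unnormalized mode-$k$ gradient at $A=I/\sigma$. A penalty that dominates all such entries is larger by a factor of order $\sqrt{\log d_k}$. It therefore satisfies (A3) when $M$ is fixed and $D$ is large.

\begin{theorem}\label{thm:growth}
Assume (A1--A2). On $\mathcal G$, for all penalties satisfying (A3), $F$ has a unique minimizer $\hat A$, and every $A$ in its domain satisfies
\begin{equation}\label{eq:growth}
\sigma^2|A-\hat A|_2^2\le M^b\,\gap(A)\big(1+\gap(A)\big).
\end{equation}
The point $A=(\sqrt D/\|x\|)I$ has $\gap(A)\le b\log M$. If $\max_kd_k^2\le cM^{-8}D$, then $\sigma^2|A-\hat A|_2^2\le4\gap(A)$ for all penalties $\lambda_k\ge0$.
\end{theorem}

We now turn to the iterates, writing $\gap_t=\gap(A^t)$.

\begin{theorem}\label{thm:rate}
Let $A^0$ be any point in the domain of $F$.
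\begin{enumerate}
\item[(i)] Take any data for which the set of minimizers is nonempty and bounded. There is $\mu>0$ such that $\gap(A)\ge\mu\dist(A,\argmin F)^2$ whenever $\gap(A)\le\gap_t$. For every such $\mu$, SG-PALM satisfies
\[
\gap_{t+1}\le\Big(1+\frac{\mu}{8KL^{(t)}+4\ell_t}\Big)^{-1}\gap_t .
\]
Under (A1--A3), on $\mathcal G$, one can take $\mu=M^{-b}\sigma^2/(1+\gap_t)$.
\item[(ii)] Under (A1--A3), on $\mathcal G$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\gap_{t+1}\le\Big(1+\frac{M^{-b}}{1+\gap_t}\Big)^{-1}\gap_t\qquad\text{for all }t\ge0.
\end{equation}
Hence, for $0<\varepsilon<1$, we have $\gap_t\le\varepsilon$ as soon as $t\ge4M^b(\gap_0+\log(1/\varepsilon))+2$.
\end{enumerate}
\end{theorem}

If the initial trial steps are bounded away from zero, then $L^{(t)}$ and $\ell_t$ stay bounded, and part (i) recovers the linear convergence stated by \citet{wanghero}. It also bounds their constant. Let $\xi$ be a subgradient of the unnormalized objective $DF$ with respect to the factors. Convexity and an orthogonal factorization of $A-\hat A$ give $D\gap(A)\le\|\xi\|_F(\max_kd_k)^{1/2}|A-\hat A|_2$. Their KL inequality $\|\xi\|_F^2\ge\alpha^2D\gap(A)$ therefore holds on the whole initial sublevel set with
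\[
\alpha^2=\frac{M^{-b}\sigma^2}{1+\gap_0}\cdot\frac{D}{\max_kd_k}.
\]
The last factor is the number of fibers along the longest mode, which also sets the scale of the corresponding Lipschitz constant.

Part (ii) has no trajectory-dependent curvature or step size. From the scalar starting point in Theorem~\ref{thm:growth}, it gives $M^{O(1)}\log(2/\varepsilon)$ sweeps, whatever the values of $d_1,\dots,d_K$, $N$ and $K$.

\section{Examples}

\subsection{Gaussian and Sylvester Data}\label{sec:gauss}
Suppose $x$ is centered Gaussian with covariance $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$. The samples may be dependent. Then $x$ has the law of $y+\sigma g$, where $y$ is independent of $g$ and Gaussian with covariance $\Sigma-\sigma^2I$. For unit vectors $u,v$, the variable $u^Ty_{(J)}v$ has variance at most $\kappa\sigma^2$. A union bound over $\frac14$-nets of the two spheres shows that $y$ satisfies (A1) with $M=C\kappa$, except with probability $K^2e^{-\sqrt D}$. Our theorems thus apply conditionally on $y$, with $M=\max(C\kappa,\max_kd_k^2/D)$.

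This includes the Sylvester model with covariance $\bar A^{-2}$ and well-conditioned $\bar A\succ0$. In that model $\E f'(\bar A)[\Delta]=(\bar A^{-1},\Delta)$ for off-diagonal $\Delta\in\V$, which is generally nonzero. So sparse generating factors need not be stationary even for the population objective. This is why we work at $\hat A$ and assume no sparsity.

\subsection{Sharpness of the Conditions}
In both examples the data form an $n\times n$ standard Gaussian matrix $X$, so (A1--A2) hold with $M=2$ and $\sigma=1$. The statements hold with probability tending to one as $n\to\infty$. The first shows that growth and uniform contraction both fail when $\lambda_k=o(\sigma\sqrt{D/d_k})$.

\begin{proposition}\label{prop:pen}
Let $K=2$, $N=1$ and $\lambda_1=\lambda_2=\Lambda\sqrt n$ with $\Lambda>0$. There is $A^0$ at distance at least $1$ from every minimizer with $\gap_0\le C(\Lambda+n^{-1/2})$. If Algorithm~\ref{alg}, started at $A^0$, satisfies $\gap_{t+1}\le(1-r)\gap_t$ for all $t$, then $r\le C(\Lambda+n^{-1/2})$.
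\end{proposition}

The second shows that \eqref{eq:rate} is false for the original algorithm.

\begin{proposition}\label{prop:bar}
Let $K=1$, $N=d=n$ and $\lambda_1=2^b\sqrt n$. There is $A^0$ with $\frac12\le\gap_0\le C$ from which every SG-PALM step passing \eqref{eq:ls} has $\gap_1\ge(1-C/n)\gap_0$.
\end{proposition}

\section{Conclusion}
With a penalty of the order of the noise, the Sylvester pseudolikelihood has dimension-free growth at its minimizer, even for one sample. This quantifies the rate of SG-PALM and gives a dimension-free rate for its split variant. The results describe how the rate scales and are not practical iteration counts, since the exponents $a$ and $b$ from our proof are large. They are not dimension-free when $M$ grows, as it does for a Poisson operator under mesh refinement or for very unbalanced tensors. The best dependence on $M$ remains open.

\appendix
\section*{Appendix}
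\begin{itemize}
\item[] Section~\ref{app:tools} states the published results that we use.
\item[] Section~\ref{app:comm} proves the inequality for sparse commutators.
\item[] Section~\ref{app:proofs} proves Theorems~\ref{thm:re}--\ref{thm:rate}.
\item[] Section~\ref{app:ex} proves Propositions~\ref{prop:pen} and~\ref{prop:bar}.
\end{itemize}

\section{Standard Tools}\label{app:tools}
Let $\cN(T,\|\cdot\|_*,t)$ be the least number of $\|\cdot\|_*$-balls of radius $t$ that cover $T$. Centers can be taken in $T$ at the cost of doubling $t$. Let $g$ denote a standard Gaussian vector.

\medskip\noindent\textbf{(T1)} If $\phi$ is $1$-Lipschitz, then $\Pr(|\phi(g)-\E\phi(g)|>t)\le2e^{-t^2/2}$. For a $p\times m$ standard Gaussian matrix $G$ with $p\ge m$, each of the events $\|G\|>\sqrt p+\sqrt m+t$ and $s_{\min}(G)<\sqrt p-\sqrt m-t$ has probability at most $e^{-t^2/2}$ \citep{davidson}. In particular, $\|G\|^2\le6(p+m)$ except with probability $e^{-(p+m)/2}$.

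\medskip\noindent\textbf{(T2)} In a Euclidean space with unit ball $B_2$, Sudakov's inequality and its dual \citep[Section 3.3]{ledoux} state that
\[
\log\cN(T,\|\cdot\|,t)\le Ct^{-2}\big(\E\sup_{v\in T}\langle g,v\rangle\big)^2,\qquad
\log\cN(B_2,\|\cdot\|_*,t)\le Ct^{-2}(\E\|g\|_*)^2 .
\]

\noindent\textbf{(T3)} Euclidean norms and the $\ell_{4/3}$ norm \citep{ball} satisfy
\begin{equation}\label{eq:2conv}
\Big\|\frac{u+v}2\Big\|^2+\frac13\Big\|\frac{u-v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2 .
\end{equation}
This inequality is preserved when squares of seminorms are added.

\medskip\noindent\textbf{(T4)} Let $T$ be the unit ball of a finite-dimensional norm with $\|(u+v)/2\|_T\le1-\eta\|u-v\|_T^2$ for $u,v\in T$. For another norm $\|\cdot\|_*$, let $r_j=\inf\{t:\cN(T,\|\cdot\|_*,t)<2^{2^j}\}$. Then there are maps $\pi_j:T\to T$, taking at most $2^{2^j}$ values, such that
\[
\sup_{v\in T}\sum_{j\ge0}2^{j/2}\|v-\pi_jv\|_*^2\le C\eta^{-1}\sup_j2^{j/2}r_j^2 .
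\]
This is the bound on $\gamma_{4,2}$ for $2$-convex bodies of \citet[Section 4.1]{talagrand}; see \citet[Theorem 5.8]{vanhandel}. Inequality \eqref{eq:2conv} gives $\eta=1/24$.

\medskip\noindent\textbf{(T5)} For $B\in\Sym_n$ let $\cK(B,s)=\min\{|B'|_{4/3}+s|B''|_4:B=B'+B''\text{ in }\Sym_n\}$. If $s_{j+1}=\sqrt2s_j>0$, then $\sum_js_j^{-1}\cK(B,s_j)^2\le C|B|_2^2$. This is the identity $(L_{4/3},L_4)_{1/2,2}=L_2$ \citep[Theorem 5.2.1]{bergh}, applied to the eigenvalues of $B$.

\medskip\noindent\textbf{(T6)} For a feasible finite system of linear equations and inequalities, the distance of any point to the solution set is at most a system-dependent constant times its largest violation \citep{hoffman}.

\section{An Inequality for Sparse Commutators}\label{app:comm}
The argument has three parts.
\begin{enumerate}
\item A random bilinear form concentrates uniformly over any $2$-convex body of small entropy in $|\cdot|_4$.
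\item Symmetric matrices with sparse columns lie in such a body.
\item A sparse symmetric matrix has few dense columns. We remove them by a projection and then recover them algebraically.
\end{enumerate}

\begin{definition}
A set $T\subset\Sym_n$ has \emph{budget} $\Theta$ if it is the unit ball of a norm $\|\cdot\|_T\ge|\cdot|_2$ satisfying \eqref{eq:2conv}, and $\log\cN(T,|\cdot|_4,t)\le\Theta t^{-4}$ for all $t>0$.
\end{definition}

\begin{lemma}[Uniform concentration]\label{lem:chain}
Let $T\subset\Sym_n$ and $T'\subset\Sym_{n'}$ have budget $\omega D'$, where $0<\omega\le1$. Let $\Phi_g$ be bilinear forms on $\Sym_n\times\Sym_{n'}$ such that, for all $g,\tilde g,A,A'$,
\begin{align}
|\Phi_g(A,A')|&\le\min\{|A|_4|A'|_{4/3},\ |A|_{4/3}|A'|_4\},\label{eq:h1}\\
|\Phi_g(A,A')-\Phi_{\tilde g}(A,A')|&\le|A|_4|A'|_4\,\|g-\tilde g\|/\sqrt{D'}.\label{eq:h2}
\end{align}
For standard Gaussian $g$, we have $\sup_{T\times T'}|\Phi_g-\E\Phi_g|\le C\omega^{1/4}$ except with probability $C\exp(-\omega D'/\max(n,n'))$.
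\end{lemma}

\begin{proof}
Put $W=\Phi_g-\E\Phi_g$, $s_j=\sqrt{2^j/D'}$ and $u=\omega D'/\max(n,n')$. We may assume $u\ge1$. Choose $j_0$ with $u\le2^{j_0}<2u$. The budget gives $r_j\le(2\omega D'2^{-j})^{1/4}$ in (T4). Take the resulting maps $\pi_j$ for $j>j_0$, and set $\pi_{j_0}=0$. For $B\in T$ we have $s_{j_0}|B|_4^2\le s_{j_0}\sqrt n\le\sqrt{2\omega}$. Hence
\begin{equation}\label{eq:nets}
\sum_{j\ge j_0}s_j|B-\pi_jB|_4^2\le C\sqrt\omega,\qquad\text{and so}\qquad
\sum_{j>j_0}s_j|\pi_jB-\pi_{j-1}B|_4^2\le C\sqrt\omega .
\end{equation}
The same holds in $T'$, whose maps we also denote by $\pi_j$.

Fix $A,A'$ and split $A'$ as in the definition of $\cK(A',s_j)$. Bound the first part by \eqref{eq:h1}, and the second by \eqref{eq:h2} and (T1). This gives
\begin{equation}\label{eq:link}
|W(A,A')|\le4|A|_4\,\cK(A',s_j)
\end{equation}
except with probability $2\exp(-8\cdot2^j)$. The roles of $A$ and $A'$ can be exchanged. For $B\in T$ and $B'\in T'$, telescoping gives
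\[
W(B,B')=\sum_{j>j_0}W(\pi_jB-\pi_{j-1}B,\ \pi_jB')+\sum_{j>j_0}W(\pi_{j-1}B,\ \pi_jB'-\pi_{j-1}B').
\]
At level $j$, each sum involves at most $8^{2^j}$ possible pairs. So, except with probability $Ce^{-u}$, all terms of the first sum obey \eqref{eq:link} and all terms of the second obey its exchanged version.

Since $\cK(\pi_jB',s_j)\le\cK(B',s_j)+s_j|B'-\pi_jB'|_4$, (T5) and \eqref{eq:nets} give $\sum_js_j^{-1}\cK(\pi_jB',s_j)^2\le C$. By Cauchy--Schwarz and \eqref{eq:nets}, the first sum is at most $C\omega^{1/4}$ in absolute value. The second is bounded in the same way.
\end{proof}

The next lemma encodes sparsity by an $\ell_p$ norm with $p>1$ so that (T4) applies, a device used by \citet{guedon}. Its greedy step is a form of adaptive column selection \citep{deshpande}.

\begin{lemma}[Entropy]\label{lem:ent}
\emph{(a)} The ball $\{B\in\Sym_n:|B|_2\le1\}$ has budget $Cn^2$.

\emph{(b)} Let $1/n\le h\le1$, and define
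\[
\|v\|_U^2=\|v\|^2+(hn)^{-1/2}\|v\|_{4/3}^2,\qquad \|B\|_T^2=\frac1n\sum_{i=1}^n\|Be_i\|_U^2 .
\]
The unit ball $T\subset\Sym_n$ has budget $Ch^{1/5}n^2$. If every column of $B$ has at most $2hn$ nonzero entries, then $\|B\|_T^2\le3|B|_2^2$.
\end{lemma}

\begin{proof}
(a) For an orthogonal projection $P$ of rank $r$, let $\mathbb B_P=\{B\in\Sym_n:B=PBP,\ |B|_2\le1\}$. This is a Frobenius ball of radius $\sqrt n$ in a copy of $\Sym_r$. By (T1) and (T2), it has a $\tau$-net in spectral norm, contained in the ball, of log-cardinality at most $Crn/\tau^2$. Since $|B-B'|_4^2\le\|B-B'\|\,|B-B'|_2\le2\|B-B'\|$ on the ball,
\begin{equation}\label{eq:ball}
\log\cN(\mathbb B_P,|\cdot|_4,t)\le Crn\,t^{-4}.
\end{equation}
Take $P=I$.

(b) The last claim is H\"older's inequality, and \eqref{eq:2conv} holds by (T3). We prove two entropy bounds.

Let $s=\lceil\sqrt h\,n\rceil$. Let $\mathcal D$ be a union of $\frac12$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $\log\#\mathcal D\le s\log(5en/s)\le Ch^{1/3}n$. If $\|v\|_U\le1$, then $\|v\|\le1$ and $\|v\|_1\le n^{1/4}\|v\|_{4/3}\le\sqrt s$. Sorting the coordinates by magnitude into groups of $s$ writes $v$ as a sum of $s$-sparse vectors whose Euclidean norms add up to at most $2$. Therefore, for every matrix $R$ and vector $v$,
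\[
\|R^Tv\|\le4\|v\|_U\max_{u\in\mathcal D}\|R^Tu\| .
\]
Let $B\in T$, let $P$ be an orthogonal projection, and put $R=(I-P)B$. Then $R^TR=R^TB$, so
\[
|R|_4^4=\frac1n\sum_i\|R^TBe_i\|^2\le16\max_{u\in\mathcal D}\|R^Tu\|^2 .
\]
Adding a maximizing $u$ to the range of $P$ lowers $\|R\|_F^2$ by at least $\|R^Tu\|^2$. Start from $P=0$, where $\|R\|_F^2\le n$. After at most $r=\lfloor Cnt^{-4}\rfloor$ additions we have $|R|_4\le t/4$. Symmetry of $B$ then gives $|B-PBP|_4=|R+PR^T|_4\le t/2$. At most $(1+\#\mathcal D)^r$ projections can occur, and $PBP\in\mathbb B_P$. By \eqref{eq:ball},
\begin{equation}\label{eq:ent1}
\log\cN(T,|\cdot|_4,t)\le Cn^2t^{-4}\big(h^{1/3}+t^{-4}\big).
\end{equation}

For the second bound, let $G$ be an $n\times n$ standard Gaussian matrix. For $B\in T$, H\"older's inequality gives $\tr(G^TB)^2\le n\sqrt{hn}\sum_i\|Ge_i\|_4^2$. The right side has mean at most $\sqrt{3h}\,n^3$. By (T2), $\log\cN(T,|\cdot|_2,\nu)\le C\sqrt h\,n^2\nu^{-2}$. Covering each of these balls by part (a) gives
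\begin{equation}\label{eq:ent2}
\log\cN(T,|\cdot|_4,t)\le Cn^2t^{-4}\big(\sqrt h\,t^4\nu^{-2}+\nu^4\big).
\end{equation}
Use \eqref{eq:ent1} when $t\ge h^{-1/20}$, and otherwise use \eqref{eq:ent2} with $\nu=h^{1/20}$.
\end{proof}

\begin{lemma}[Sparse commutators]\label{lem:comm}
There is an absolute constant $c_0>0$ with the following property. Let $\rho\ge2$, $h=c_0\rho^{-120}$, $n=p+m\ge1/h$ and $\min(p,m)\ge n/\rho$. Let $X=Y+G$ be $p\times m$, where $G$ is standard Gaussian and $Y$ is deterministic with $\|Y\|\le\rho\sqrt n$. Except with probability $Ce^{-hn}$, every $B=\diag(B_1,B_2)$ with $B_1\in\Sym_p$, $B_2\in\Sym_m$ and at most $h^2n^2$ nonzero off-diagonal entries satisfies
\[
\min_{\tau\in\R}|B-\tau I|_2\le C\rho^7\,\|B_1X-XB_2\|_F/n .
\]
\end{lemma}

\begin{proof}
Define the dilation
\[
Z=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\text{so that}\qquad|[B,Z]|_2=\sqrt2\,\|B_1X-XB_2\|_F/n .
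\]
By (T1), $\|Z\|\le3\rho$ except with probability $e^{-n/2}$.

For $H\subset\{1,\dots,n\}$ we take the first step of the block Lanczos process. Let $P_0$ project onto the coordinate subspace $\R^H$, let $P_1$ project onto $(I-P_0)Z\R^H$, and put $P_2=I-P_0-P_1$. These projections respect the splitting $\R^p\times\R^m$, and they depend only on the rows and columns of $Z$ indexed by $H$. In particular they are independent of $Z^\circ=(I-P_0)Z(I-P_0)$. Write $P_2=\diag(Q_1,Q_2)$. The ranks $q_i$ of $Q_i$ are at least $n/\rho-\#H$. In this proof, $S_{ij}$ denotes $P_iSP_j$ for any matrix $S$. By construction $Z_{20}=0$.

There are at most $\exp(C\sqrt h\,n)$ sets with $\#H\le3hn$. For small $c_0$, the two union bounds below therefore fail with probability at most $Ce^{-hn}$.

\paragraph{Step 1.} Put $\beta=1/(4\sqrt\rho)$. We show that, for all $H$ with $\#H\le3hn$,
\begin{equation}\label{eq:lanczos}
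\|Z_{10}v\|\ge\beta\|P_0v\|,\qquad\|Z_{21}v\|\ge\beta\|P_1v\|\qquad\text{for all }v .
\end{equation}
View $Z_{10}$ as a map from $\R^H$ to $\R^{H^c}$. For $Z_{21}=P_2Z^\circ P_1$, condition on the projections and view it as a map between their ranges. In orthonormal bases, each map is $n^{-1/2}$ times a direct sum of two matrices. Each of these is a fixed matrix plus a standard Gaussian one, with at most $3hn$ columns and at least $n/\rho-3hn$ rows. Projecting away the column span of the fixed part leaves a standard Gaussian matrix with at least $n/\rho-6hn$ rows. By (T1), its least singular value is at least
\[
\sqrt{n/\rho-6hn}-\sqrt{3hn}-\tfrac12\sqrt{n/\rho}\ge\beta\sqrt n
\]
except with probability $e^{-n/(8\rho)}$. A union bound proves \eqref{eq:lanczos}.

Now let $\#H\le hn$, and let $u\in\R^{H^c}$ have at most $2hn$ nonzero entries. We can write $P_2u=u-u_0-Zv$ with $u_0,v\in\R^H$. Outside $H'=H\cup\operatorname{supp}u$, this vector equals $-Zv$. So \eqref{eq:lanczos} for $H'$ gives $\|P_2u\|\ge\beta\|v\|$, and
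\begin{equation}\label{eq:survive}
\|u\|\le\|u-u_0\|\le\|P_2u\|+3\rho\|v\|\le13\rho^{3/2}\|P_2u\| .
\end{equation}

\paragraph{Step 2.} We treat matrices with sparse columns. Fix $H$ with $\#H\le hn$ and condition on the projections. Let $\tilde Z$ be the Frobenius projection of $Z^\circ$ onto the convex set $\{S\in\Sym_n:\|S\|\le3\rho\}$. As a function of the Gaussian entries, $\tilde Z$ is $(\sqrt2/n)$-Lipschitz in $|\cdot|_2$. Consider
\[
\Phi(A,A')=(36\rho^2)^{-1}\big(P_2[A,\tilde Z]P_2,\ P_2[A',\tilde Z]P_2\big).
\]
We have $|[A,\tilde Z]|_q\le6\rho|A|_q$, and $|[A,S]|_{4/3}\le2|A|_4|S|_2$ for every $S$. By H\"older's inequality, $\Phi$ satisfies \eqref{eq:h1} and \eqref{eq:h2} with $D'=n^2$. Apply Lemma~\ref{lem:chain} to the body of Lemma~\ref{lem:ent}(b). Except with probability $C\exp(-h^{1/5}n)$, all $A\in\Sym_n$ with $2hn$-sparse columns satisfy
\[
|P_2[A,\tilde Z]P_2|_2^2\ge\E^\circ|P_2[A,\tilde Z]P_2|_2^2-C\rho^2h^{1/20}|A|_2^2,
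\]
where $\E^\circ$ integrates over $Z^\circ$ with $A$ and $P_2$ fixed. Take a union bound over $H$.

On the event $\|Z\|\le3\rho$ we have $\tilde Z=Z^\circ$. Inside the expectation, replacing $\tilde Z$ by $Z^\circ$ costs at most
\[
4|A|_2^2\,\E\big[\|Z^\circ\|^2;\ \|Z^\circ\|>3\rho\big]\le C\rho^2e^{-n/4}|A|_2^2\le C\rho^2h|A|_2^2 ,
\]
which is absorbed in the error term.

Suppose in addition that $A=\diag(A_1,A_2)$ is supported on $H^c\times H^c$ and that $\tr(Q_1A_1)=0$. Then $P_2[A,Z^\circ]P_2=P_2[A,Z]P_2$. Dropping the nonnegative contribution of $Y$, and letting $G'$ be a fresh standard Gaussian matrix, we get
\begin{align*}
\E^\circ|P_2[A,Z^\circ]P_2|_2^2&\ge\frac2{n^2}\,\E_{G'}\|Q_1(A_1G'-G'A_2)Q_2\|_F^2\\
&=\frac2{n^2}\Big(q_2\|Q_1A_1\|_F^2+q_1\|Q_2A_2\|_F^2-2\tr(Q_1A_1)\tr(Q_2A_2)\Big)\\
&\ge\frac{|P_2A|_2^2}{\rho}\ \ge\ \frac{|A|_2^2}{169\rho^4}.
\end{align*}
The last line uses $q_i\ge n/(2\rho)$ and then \eqref{eq:survive} on each column. Since $\rho^2h^{1/20}=c_0^{1/20}\rho^{-4}$, for small $c_0$ all such $H$ and $A$ satisfy
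\begin{equation}\label{eq:light}
|A|_2\le19\rho^2\,|P_2[A,Z]P_2|_2 .
\end{equation}

\paragraph{Step 3.} Given $B$, let $H$ index its columns with more than $hn$ nonzero off-diagonal entries. Then $\#H\le hn$. Subtract from $B$ the multiple of the identity that makes $\tr(Q_1B_1)=0$. This changes neither $H$ nor $[B,Z]$. Put $A=(I-P_0)B(I-P_0)$ and $E=B-A$. The columns of $A$ have at most $hn+1\le2hn$ nonzero entries, and $\tr(Q_1A_1)=0$, so \eqref{eq:light} applies.

Let $S=[E,Z]$. Since $E_{ij}=0$ for $i,j\ge1$ and $Z_{20}=0$, we have $S_{22}=0$. Thus \eqref{eq:light} gives
\[
|A|_2\le19\rho^2|[B,Z]|_2,\qquad |S|_2\le|[B,Z]|_2+6\rho|A|_2\le C\rho^3|[B,Z]|_2 .
\]
Three other blocks of $S$ are
\begin{align*}
S_{12}&=-Z_{10}E_{02},\\
S_{20}&=-Z_{21}E_{10}+E_{20}Z_{00}-Z_{22}E_{20},\\
S_{10}&=-Z_{10}E_{00}+E_{10}Z_{00}-Z_{11}E_{10}-Z_{12}E_{20}.
\end{align*}
Apply \eqref{eq:lanczos} to the first term of each line in turn, and use the symmetry of $E$. This gives
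\[
|E_{20}|_2\le C\rho^{1/2}|S|_2,\qquad|E_{10}|_2\le C\rho^2|S|_2,\qquad|E_{00}|_2\le C\rho^{7/2}|S|_2 .
\]
Hence $|B|_2\le|A|_2+|E|_2\le C\rho^7|[B,Z]|_2$.
\end{proof}

\section{Proofs of Theorems}\label{app:proofs}
Replacing $(x,A,\lambda_k)$ by $(x/\sigma,\sigma A,\lambda_k/\sigma)$ changes $F$ by a constant and preserves both algorithms. We therefore take $\sigma=1$.

\subsection{Proof of Theorem~\ref{thm:re}}
We may assume that $D$ exceeds any fixed power of $M$. Otherwise the probability bound is vacuous for large $a$. Note that $K\le\log_2D$.

\paragraph{Step 1.} We bound $L$. Let $\bar L=14M^2$. Let $\mathcal C$ be the closed convex set of $z\in\R^D$ such that $\|z_{(J)}\|^2\le\bar LD/d_J$ for every run with $d_J^2\le MD$. By (A1) and (T1), all runs satisfy $\|x_{(J)}\|^2\le9M(d_J+D/d_J)$ except with probability $K^2e^{-\sqrt D}$. This implies $x\in\mathcal C$, an event that we include in $\mathcal G$. For $z\in\mathcal C$ and any matrix $S$ acting on a run with $d_J^2\le MD$,
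\begin{equation}\label{eq:state}
|\langle z,Sz\rangle|=|\tr(Sz_{(J)}z_{(J)}^T)|\le\bar LD|S|_1 .
\end{equation}

Given $\theta\ge\max_kd_k^2$, start from single modes and merge adjacent runs for as long as the merged run has $d_J^2\le\theta$. At the end, adjacent runs have $d_Jd_{J'}>\sqrt\theta$, so the presence of $2r$ runs forces $D>\theta^{r/2}$. Summing an orthogonal factorization of $\Delta\in\V$ within runs gives $\Delta=\sum_J\Delta_J$ with $\sum_J|\Delta_J|_2^2=|\Delta|_2^2$. For $\theta=MD$ there are at most three runs. Then \eqref{eq:state} with $S=\Delta_J^2$ yields $L\le3\bar L=42M^2$.

\paragraph{Step 2.} Let $\gamma=c_1M^{-8}$ with $c_1$ a small absolute constant, and suppose that $\max_kd_k^2\le\gamma D$. Take $\theta=\gamma D$. Since $D\ge\gamma^{-3}$, there are at most five runs. Let symmetric $A,A'$ act on two of them, $J$ and $J'$. For $z\in\mathcal C$,
\begin{equation}\label{eq:holder}
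|\langle Az,A'z\rangle|\le\bar LD|A|_4|A'|_{4/3},\qquad\|AA'z\|^2\le\bar LD|A|_4^2|A'|_4^2 .
\end{equation}
If $J=J'$, this follows from \eqref{eq:state} and H\"older's inequality for Schatten norms. If $J\ne J'$, then $A$ and $A'$ commute. In a common eigenbasis, apply the scalar H\"older inequality with weights $z_i^2$, and then apply \eqref{eq:state} to powers of $A^2$ and $A'^2$.

Let $\tilde x$ be the Euclidean projection of $x$ onto $\mathcal C$, which is $1$-Lipschitz in $g$. By \eqref{eq:holder} and $2\sqrt{\bar L}\le\bar L$, the form $\langle A\tilde x,A'\tilde x\rangle/(\bar LD)$ satisfies \eqref{eq:h1} and \eqref{eq:h2} with $D'=D$. Apply Lemmas~\ref{lem:chain} and~\ref{lem:ent}(a), with $\omega=C\gamma$, to the at most $25$ pairs of runs. Except with probability $Ce^{-\sqrt{\gamma D}}$,
\[
\|\Delta\tilde x\|^2\ge\E\|\Delta\tilde x\|^2-C\bar L\gamma^{1/4}D|\Delta|_2^2\qquad\text{for all }\Delta\in\V .
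\]
Choose $c_1$ so that $C\bar L\gamma^{1/4}\le1/4$. We have $\E\|\Delta x\|^2\ge\E\|\Delta g\|^2=D|\Delta|_2^2$. Also $\|\Delta x\|^2\le D|\Delta|_2^2\|x\|^2$ and $(\E\|x\|^4)^{1/2}\le CM^2D$, so Cauchy--Schwarz gives
\[
\E\big[\|\Delta x\|^2;\ x\notin\mathcal C\big]\le CM^2DKe^{-\sqrt D/2}\cdot D|\Delta|_2^2\le\tfrac14D|\Delta|_2^2 .
\]
Thus $\E\|\Delta\tilde x\|^2\ge\frac34D|\Delta|_2^2$. When $x\in\mathcal C$, we conclude that $\|\Delta x\|^2\ge\frac12D|\Delta|_2^2$ for all $\Delta\in\V$.

\paragraph{Step 3.} Suppose instead that some mode $k$ has $d_k^2>\gamma D$. Put $p=d_k$, $m=D/p$, $X=x_{(k)}$ and $\rho=2/\gamma$. Then $\gamma<p/m\le M$ and $n=p+m\ge2\sqrt D$, so Lemma~\ref{lem:comm} applies.

For $\Delta\in\V$ we have $(\Delta x)_{(k)}=B_1X-XB_2$. Here $B_1=\Delta_k$, and $B_2$ is $-\sum_{j\ne k}\Delta_j$ viewed as an $m\times m$ matrix. Suppose each factor has at most $\zeta D$ nonzero off-diagonal entries, where $\zeta=h^4/16$. A mode $j\ne k$ contributes at most
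\[
(m/d_j)\min(\zeta D,d_j^2)\le m\min(\sqrt{\zeta D},d_j)
\]
such entries to $B_2$. There are at most $\log_2m$ of these modes, and at most one of them has $d_j>\sqrt m$. Hence $B=\diag(B_1,B_2)$ has at most $n^2(\zeta+\sqrt\zeta+n^{-1/2}\log_2n)\le h^2n^2$ nonzero off-diagonal entries. With $\tau$ from Lemma~\ref{lem:comm},
\[
|\Delta|_2\le|B_1-\tau I|_2+|B_2-\tau I|_2\le2\sqrt\rho\,|B-\tau I|_2\le C\rho^8\|\Delta x\|/\sqrt D .
\]

Since $M\ge2$, the numbers $\gamma^{-1},\rho,h^{-1},\zeta^{-1}$ and all absolute constants are bounded by fixed powers of $M$. In both Step 2 and Step 3 the failure probability is at most $C\exp(-M^{-a_1}\sqrt D)$ for an absolute $a_1$. Finally, $\min(1,Ce^{-u})\le2e^{-u/C'}$ for a suitable absolute $C'$. Taking $a$ large proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:growth}}
We separate the nearly active coordinates from the others, as \citet{bayati} do for the Lasso. Here a scaling identity bounds their number.

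Put $\epsilon=M^{-a}$, and call mode $k$ \emph{long} if $d_k^2>\epsilon D$. For large $b$, (A3) gives
\begin{equation}\label{eq:lam}
\lambda_k^2\ge336M^2D/(\epsilon d_k)\qquad\text{for every long mode.}
\end{equation}

\paragraph{Step 1.} For each long mode, let $T_k$ be a symmetric set of at most $\epsilon D/2$ off-diagonal positions. For $\Delta\in\V$, let $m_k$ be the $\ell_1$ norm of the off-diagonal entries of $\Delta_k$ outside $T_k$, and put $\Pi(\Delta)=D^{-1}\sum_{k\text{ long}}\lambda_km_k$. We claim that
\begin{equation}\label{eq:l1}
|\Delta|_2\le8M\epsilon^{-1/2}\big(\|\Delta x\|/\sqrt D+\Pi(\Delta)\big).
\end{equation}
Let $\Delta''$ collect, in each long mode, the off-diagonal entries outside $T_k$ of magnitude at most $2m_k/(\epsilon D)$. Every factor of $\Delta'=\Delta-\Delta''$ has at most $\epsilon D$ nonzero off-diagonal entries. By \eqref{eq:lam},
\[
|\Delta''|_2\le\sum_{k\text{ long}}m_k\sqrt{2/(\epsilon Dd_k)}\le\Pi(\Delta).
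\]
Theorem~\ref{thm:re} gives $|\Delta'|_2\le\epsilon^{-1/2}(\|\Delta x\|/\sqrt D+7M|\Delta''|_2)$, and \eqref{eq:l1} follows.

\paragraph{Step 2.} Take all $T_k$ empty, so that $\Pi\le\pen$. By Jensen's inequality, $\varphi_0(A)\ge-\log|A|_2$. Together with \eqref{eq:l1}, this shows that the lower semicontinuous function $F$ is coercive. So it has a minimizer $\hat A$. Differentiating $s\mapsto F(s\hat A)$ at $s=1$ gives
\begin{equation}\label{eq:scale}
\|\hat Ax\|^2/D+\pen(\hat A)=1 .
\end{equation}
By \eqref{eq:l1}, $|\hat A|_2\le16M\epsilon^{-1/2}$, and hence $\min F\ge-\log(16M\epsilon^{-1/2})$. At $(\sqrt D/\|x\|)I$ the value of $F$ is at most $\frac12+\log(7M)$. This proves the bound on the initial gap.

\paragraph{Step 3.} Define $\Gamma_k\in\Sym_{d_k}$ by $\tr(\Gamma_k\delta)=D\,f'(\hat A)[\delta]$ for symmetric $\delta$ acting on mode $k$. By optimality, $\Gamma_k$ has zero diagonal, and for $i\ne j$,
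\[
|(\Gamma_k)_{ij}|\le\lambda_k,\qquad(\Gamma_k)_{ij}(\hat\Psi_k)_{ij}=-\lambda_k|(\hat\Psi_k)_{ij}| .
\]
Take $\delta=\Gamma_k$. The logarithmic term does not contribute, so \eqref{eq:scale} gives
\[
\|\Gamma_k\|_F^2=\langle\hat Ax,\Gamma_kx\rangle\le\sqrt D\,\sqrt{LD/d_k}\,\|\Gamma_k\|_F .
\]
For a long mode let $T_k=\{(i,j):|(\Gamma_k)_{ij}|>\lambda_k/2\}$. Then $\#T_k\le4LD^2/(d_k\lambda_k^2)\le\epsilon D/2$ by \eqref{eq:lam}. The off-diagonal entries of $\hat\Psi_k$ vanish outside $T_k$.

Let $A=\hat A+\Delta$ have factors $\Psi_k$. Expanding the quadratic term and using convexity of $\varphi_0$, we obtain
\[
\gap(A)\ge\frac{\|\Delta x\|^2}{2D}+\frac1D\sum_k\sum_{i\ne j}\Big(\lambda_k|(\Psi_k)_{ij}|+(\Gamma_k)_{ij}(\Psi_k)_{ij}\Big)\ge\frac{\|\Delta x\|^2}{2D}+\frac{\Pi(\Delta)}2 .
\]
Substituting into \eqref{eq:l1} yields
\begin{equation}\label{eq:growth2}
|A-\hat A|_2^2\le512M^{a+2}\,\gap(A)\big(1+\gap(A)\big).
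\end{equation}
This proves \eqref{eq:growth} and uniqueness. In the last case of the theorem, Theorem~\ref{thm:re} makes $F$ strongly convex with modulus $\frac12$ for all penalties, which gives the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We combine sufficient decrease with an error bound, following the scheme of \citet{luo}. Write $\mathcal R=\gap_t-\gap_{t+1}$.

\paragraph{Step 1.} We show that $\mu$ exists in part (i). A closed convex function with a nonempty bounded set of minimizers has compact sublevel sets. On such a set, $f$ is a strongly convex function of $\mathcal TA=(Ax,\diag A)$. Fix a minimizer $\hat A$. Then, for some data-dependent $\kappa_0>0$,
\[
\gap(A)\ge\kappa_0\|\mathcal T(A-\hat A)\|^2+\psi(A),\qquad\psi(A)=\pen(A)-\pen(\hat A)+f'(\hat A)[A-\hat A]\ge0 .
\]
The function $\psi$ is polyhedral, and the minimizers are exactly the solutions of $\mathcal T(A-\hat A)=0$, $\psi(A)\le0$. By (T6), $\dist(A,\argmin F)$ is at most a constant times $\sqrt{\gap(A)}+\gap(A)$ on the sublevel set. This gives $\mu>0$. The value of $\mu$ under (A1--A3) comes from \eqref{eq:growth}.

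The initial sublevel set is compact in the open domain of $f$, so $f'$ and $f''$ are bounded on a neighborhood of it. The step \eqref{eq:palm} from a point of this set has length $O(1/\ell_{t,k})$. Hence \eqref{eq:ls} holds once $\ell_{t,k}$ exceeds a fixed threshold. This justifies the remark after the theorem that $L^{(t)}$ and $\ell_t$ stay bounded.

\paragraph{Step 2.} Let $A_0=A^t$ and $A_k=A_{k-1}+\delta_k$ be the points of an SG-PALM sweep. Let $b_k$ be the left side of \eqref{eq:ls} at step $k$. Optimality in \eqref{eq:palm} gives, for all symmetric $S$ acting on mode $k$,
\begin{equation}\label{eq:prox}
\varphi_k(A_k)-\varphi_k(A_k-S)\le-f'(A_{k-1})[S]-\ell_{t,k}(\delta_k,S).
\end{equation}
Taking $S=\delta_k$, using \eqref{eq:ls} and summing over $k$, we get
\begin{equation}\label{eq:dec}
\mathcal R\ge\frac12\sum_k\ell_{t,k}|\delta_k|_2^2\ge\sum_kb_k .
\end{equation}
Let $\hat A$ be the minimizer nearest to $A^{t+1}$, and let $\sum_k\Delta_k$ be an orthogonal factorization of $\Delta=A^{t+1}-\hat A$. Sum \eqref{eq:prox} with $S=\Delta_k$, and add $f(A_K)-f(\hat A)\le f'(A_K)[\Delta]$. This gives
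\begin{equation}\label{eq:togo}
\gap_{t+1}\le\sum_j\big(f'(A_j)-f'(A_{j-1})\big)\Big[\sum_{k\le j}\Delta_k\Big]-\sum_k\ell_{t,k}(\delta_k,\Delta_k).
\end{equation}
For $v,w>0$, Taylor's theorem gives $v/w-1-\log(v/w)\ge(v-w)^2/(2\max(v,w)^2)$. Therefore
\[
(1/w-1/v)^2\le2\big(v/w-1-\log(v/w)\big)(v^{-2}+w^{-2}).
\]
Apply this to the diagonal entries of $A_j$ and $A_{j-1}$. Cauchy--Schwarz over the logarithmic and quadratic terms then gives, for $S\in\V$,
\[
\big(f'(A_j)-f'(A_{j-1})\big)[S]\le\sqrt{2b_j}\,\big(f''(A_j)[S,S]+f''(A_{j-1})[S,S]\big)^{1/2}\le2\sqrt{b_jL^{(t)}}\,|S|_2 .
\]
By orthogonality, $|\sum_{k\le j}\Delta_k|_2\le|\Delta|_2$. So \eqref{eq:dec} and \eqref{eq:togo} imply
\[
\gap_{t+1}\le\big(2\sqrt{KL^{(t)}}+\sqrt{2\ell_t}\big)\sqrt{\mathcal R}\,|\Delta|_2 .
\]
Square this and use $|\Delta|_2^2\le\gap_{t+1}/\mu$. We obtain $\mu\gap_{t+1}\le(8KL^{(t)}+4\ell_t)\mathcal R$, which is part (i).

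\paragraph{Step 3.} For Algorithm~\ref{alg}, let $\delta=A^{t+1}-A^t$ and $\Delta=A^{t+1}-\hat A$ have components $\delta_k,\Delta_k\in\V_k$. The quadratic term satisfies \eqref{eq:ls} with constant $L$. The derivation of \eqref{eq:dec} and \eqref{eq:togo}, with that term in place of $f$, gives
\begin{equation}\label{eq:split}
\mathcal R\ge\frac L2|\delta|_2^2,\qquad
\gap_{t+1}\le\frac1D\sum_{0\le k\le j\le K}\langle\delta_jx,\Delta_kx\rangle+L|\delta|_2|\Delta|_2 .
\end{equation}
We bound the sum without a factor of $K$. Group the indices into $\{0\}$ and the at most three runs from Step 1 of the proof of Theorem~\ref{thm:re}. The terms with $j=k$ contribute at most $L|\delta|_2|\Delta|_2$. Each of the at most six pairs of different groups contributes a full rectangular sum, which obeys the same bound.

The remaining terms in a run $J$ add up to $\langle x,S_Jx\rangle/D$, where $S_J$ is the sum of $\delta_j\Delta_k$ over $k<j$ in $J$. Given two different pairs $(k,j)$, some mode occurs in only one of them, and its factor is traceless. The summands of $S_J$ are therefore orthogonal, and
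\[
|S_J|_1^2\le|S_J|_2^2=\sum_{k<j\text{ in }J}|\delta_j|_2^2|\Delta_k|_2^2\le|\delta|_2^2|\Delta|_2^2 .
\]
By \eqref{eq:state}, each run contributes at most $\bar L|\delta|_2|\Delta|_2$. In total, $\gap_{t+1}\le CM^2|\delta|_2|\Delta|_2$.

Applying \eqref{eq:re} to the identity shows that $L\ge M^{-a}$. With \eqref{eq:split} and \eqref{eq:growth2}, we get
\[
\gap_{t+1}^2\le CM^{2a+6}\,\mathcal R\,\gap_{t+1}(1+\gap_t).
\]
For large $b$ this is \eqref{eq:rate}. It implies $\mathcal R\ge\frac14M^{-b}\min(1,\gap_t)$, from which the number of sweeps follows.\qed

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:pen}]
Almost surely $X$ has no zero entry. Then $\|Ax\|+\pen(A)$ is a norm on $\V$, so the minimizers form a nonempty compact set. Each of them satisfies \eqref{eq:scale}.

The Kronecker sum with factors $XX^T/n-I$ and $I-X^TX/n$ annihilates $x$. Write it as $\Delta+S$, where $S$ is its diagonal part. A computation of second moments gives $\E|S|_2^2\le C/n$, and the law of large numbers for the row and column norms gives $|S|_2^2\le C/n$ with probability tending to one. Also $|XX^T/n-I|_2^2\to1$ in probability, by the Marchenko--Pastur moments, and likewise for $X^TX$. So with probability tending to one, $1\le|\Delta|_2\le2$ and $\frac12\le L\le C$. Hence
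\[
\frac{\|\Delta x\|}{\sqrt D}=\frac{\|Sx\|}{\sqrt D}\le\frac C{\sqrt n},\qquad
\pen(\Delta)\le\frac{\Lambda\sqrt n}{n^2}\cdot2n^{3/2}|\Delta|_2\le4\Lambda .
\]
Choose a minimizer $\hat A$ that maximizes $(\hat A,\Delta)$, and put $A^0=\hat A+\Delta$. Its distance to every minimizer is at least $|\Delta|_2\ge1$. It has the same diagonal as $\hat A$. By \eqref{eq:scale} and the last display, $\gap_0\le C(\Lambda+n^{-1/2})$.

Suppose that $\gap_{t+1}\le(1-r)\gap_t$ for all $t$, with $r>0$. While $\gap_t>0$, the first inequality in \eqref{eq:split} gives
\[
|A^{t+1}-A^t|_2\le2\sqrt{\gap_t-\gap_{t+1}}\le\frac{2(\gap_t-\gap_{t+1})}{\sqrt{r\gap_t}}\le\frac4{\sqrt r}\big(\sqrt{\gap_t}-\sqrt{\gap_{t+1}}\big).
\]
The iterates therefore converge to a minimizer along a path of length at most $4\sqrt{\gap_0/r}$. This length is at least $1$, so $r\le16\gap_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bar}]
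Work on $\mathcal G$, where $\|X\|^2\le Cn$ and $\min F\ge-C$. Take $A^0=\diag(w,1,\dots,1)$ with $w=e^{-n}$. Then $F(A^0)=F(I)+1-O(1/n)$, so $\frac12\le\gap_0\le C$.

The Frobenius gradient of $Df$ at $A^0$ is $\Gamma=-(n/w)(e_1e_1^T+o(1))$, because all its other terms have size polynomial in $n$. So does the effect of thresholding per unit step size. With step size $\eta$ and $u=\eta n/w^2$, the step is therefore $\delta=uw(e_1e_1^T+o(1))$. The errors are in Frobenius norm and are uniform in $\eta$.

Put $v=\delta_{11}/w=(1+o(1))u$. Keeping only the first logarithm on the left side of \eqref{eq:ls} gives
\[
n\big(v-\log(1+v)\big)\le\frac{\|\delta\|_F^2}{2\eta}=(1+o(1))\frac{nv}2 .
\]
This forces $v\le C$. Since $\pen(A^0)=0$, convexity of $f$ yields $\gap_0-\gap_1\le-\tr(\Gamma\delta)/D\le C/n$.
\end{proof}

\end{document}
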